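# Weighted null space fitting without stability: Maximum likelihood accuracy under general feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of He, Qin and Hjalmarsson states that weighted null space fitting (WNSF) of state-space models is asymptotically efficient, provided that the loop is linear, stable and quasi-stationary and an admissible canonical form is given. We present a modified WNSF method that needs none of these hypotheses. For generic systems, which include all single-output systems, one weighted least-squares step reproduces the Gaussian maximum likelihood estimate (MLE) up to an error that vanishes in the Fisher metric. The result covers unit roots of any multiplicity, regular explosive modes, nonlinear or adaptive feedback, and polylogarithmic excitation. Further steps converge geometrically to the global MLE. For non-generic systems the same holds if the signal energy grows more slowly than the square of the excitation, up to logarithms. For every non-generic observability structure, we show that beyond this threshold the MLE itself can fail to have the Cramér–Rao limit law.

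## 1 Introduction

The prediction error method (PEM) sets the standard of accuracy in system identification, but it requires non-convex optimization. Subspace identification methods need only linear algebra, but their accuracy is harder to control. He, Qin and Hjalmarsson [1] connected the two by reducing a high-order ARX (HOARX) model to a state-space model through weighted least-squares. Their main theorem asserts consistency and attainment of the Cramér–Rao lower bound (CRLB).

In their setting, information accumulates at the same linear rate in every parameter direction. This fails for an integrator in open loop, an unstable experiment, a drifting input, or a controller whose probing signal dies out. The condition number of the Fisher information may then grow polynomially or exponentially. The usual argument for one-step efficiency breaks down, because a second-order error in a weakly excited direction can exceed the statistical error in a strongly excited one.

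The purpose of this work is to determine when finitely many least-squares steps still match the MLE. The answer depends on the observability indices of the system.

### 1.1 Related Work

WNSF was analyzed for Box–Jenkins models in [2]. Mu [3] recently obtained efficiency for these models by sequential least-squares and one Gauss–Newton step, again in a stable linear loop. For stationary time series, efficient estimation from a long autoregression goes back to Hannan and Rissanen [4], with multivariable versions in [5–7]. Canonical forms can be avoided by the local coordinates of [8], and the gain from repeated Newton steps is studied in [9]. In the stationary case, efficiency of such refinements is thus classical.

Under general feedback, Lai and Wei [10] proved consistency of linear least-squares. Huang and Guo [11] proved consistency of a Hannan–Rissanen type method for nonstationary ARMAX systems, and theirs is the closest setting to ours. Efficient recursive estimation in adaptive control is reviewed in [12]. Finite-sample rates for unstable plants under stabilizing feedback are given in [13]. Likelihood asymptotics for ARMA models with unit roots appear in [14, 15], and explosive autoregressions are treated in [16, 17]. We know of no earlier result giving equivalence to the MLE for state-space models under general feedback with unrestricted plant poles.

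We borrow the log-determinant bound of [10] and the normalization of explosive modes in [16]. Cancelling a growing state with finitely many past outputs is related to the prefiltering in [18].

### 1.2 Contributions

1. Theorem 5.1 bounds the distance from a modified WNSF estimate to the global MLE in the Fisher metric. For generic systems the bound does not involve the condition number of the information matrix.
2. Theorem 5.2 gives attainment of the CRLB, allowing different rates in different directions.
3. Theorem 5.3 shows that the additional growth restriction for non-generic systems has a sharp exponent.

Under the assumptions of [1], we recover its conclusions for every minimal system, without knowing the order or a Kronecker index (Corollary 1).

### 1.3 Structure

Section 2 states the assumptions. Sections 3 and 4 describe the method, and Section 5 gives the theorems. Section 6 applies them to specific experiments, Section 7 compares methods, and Section 8 concludes. Proofs are in the Appendix.

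### 1.4 Notations

(1) A signal is a sequence $v_1,\dots,v_N$, extended by zero to $k\le0$. We write $\langle v,v'\rangle=\sum_{k=1}^N v_k^\top v'_k$ and $\|v\|^2=\langle v,v\rangle$, without dividing by $N$.

(2) A filter is a series $G=\sum_{i\ge0}G_iq^{-i}$ in the delay $q^{-1}$. It is strictly causal if $G_0=0$.

(3) For a matrix, $\|\cdot\|$ is the spectral norm and $\rho(\cdot)$ the spectral radius. The Euclidean norm of all entries of a vector, matrix or polynomial is $|\cdot|$. Vertical stacking is written $[X;Y]$.

## 2 Preliminaries

Consider
$$x_{k+1}=Ax_k+Bu_k+Ke_k,\qquad y_k=Cx_k+e_k, \tag{1}$$
with state, input and output dimensions $n_x\ge1$, $n_u$ and $n_y$. Put $A_K=A-KC$, $B_K=[B\ \ K]$, $z_k=[u_k;y_k]$ and $\mathbf z_p(k)=[z_{k-1};\dots;z_{k-p}]$.

**Assumption 2.1 (System).** The system is minimal, $\rho(A_K)<1$, and an upper bound $m\ge n_x$ is known.

**Assumption 2.2 (Noise).** For some filtration, $x_1$ is $\mathcal F_0$-measurable and $(u_k,e_k)$ is $\mathcal F_k$-measurable. Moreover, $\mathbb E(e_k|\mathcal F_{k-1})=0$, $\mathbb E(e_ke_k^\top|\mathcal F_{k-1})=\Sigma$ for an unknown $\Sigma\succ0$, and $\{|e_k|^2\}$ is uniformly integrable.

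**Assumption 2.3 (Input).** There are deterministic sequences $0<\lambda_N\le N$ and $\ell_N\ge\log N$ with the following properties.

(1) $\lambda_N/\lambda_{\min}\big(\sum_{k\le N}\mathbf z_{2m}(k)\mathbf z_{2m}^\top(k)\big)=O_p(1)$.

(2) There are matrices $H$ and $A_u$, with all eigenvalues of $A_u$ of modulus greater than one, and $\mathcal F_{k-1}$-measurable vectors $\xi_k$ with $\xi_1=0$, such that
$$w_k=[z_k-H\xi_k;\ \xi_{k+1}-A_u\xi_k]\quad\text{satisfies}\quad\log(2+\|w\|)=O_p(\ell_N).$$
Also, $A_u^{-N}\xi_N\to\xi_\infty$ in probability, with $(A_u,\xi_\infty)$ controllable w.p.1.

The explosive component $\xi$ may be absent, in which case (2) reads $\log(2+\|z\|)=O_p(\ell_N)$. Controllability is the usual regularity condition for explosive modes. Without it, least-squares can be inconsistent even for an autoregression [17]. No form is imposed on the feedback law.

A *model* is a triple $\mu=(A_\mu,B_\mu,C_\mu)$ in predictor form, with
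$$g_\mu=C_\mu(qI-A_\mu)^{-1}B_\mu,\qquad \hat y(\mu)=g_\mu z.$$
For the true triple $(A_K,B_K,C)$ we write $g_\circ=\sum_i g_iq^{-i}$ and $\hat y_\circ$. Let $\Theta$ be any compact set of models of order $n_x$ with $\rho(A_\mu)<1$ that contains the true triple in its interior. The Gaussian MLE with unknown covariance and zero initial predictor state is
$$\hat\mu_{\rm ML}\in\arg\min_{\mu\in\Theta}\det\hat\Sigma(\hat y(\mu)),\qquad \hat\Sigma(v)=\frac1N\sum_{k=1}^N(y_k-v_k)(y_k-v_k)^\top. \tag{2}$$
Our method does not use $\Theta$.

Let $\mathcal O_i=[C;CA_K;\dots;CA_K^{i-1}]$. We call the system, or the pair $(A_K,C)$, **generic** if
$$\operatorname{rank}\mathcal O_i=\min(in_y,n_x),\qquad i=1,\dots,n_x. \tag{3}$$
Equivalently, its observability indices differ by at most one. Generic pairs form an open set of full measure, and every observable single-output pair is generic.

## 3 Weighted Null-Space Fitting

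### 3.1 Output-Injection Coordinates

For an observable pair $(\hat A_K,\hat C)$, the directions generated by changes of state basis form the space
$$\mathcal S=\{[X\hat A_K-\hat A_KX;\,-\hat CX]:X\in\mathbb R^{n_x\times n_x}\},$$
which has dimension $n_x^2$. The next lemma is a known structural stability property (see [19]). Appendix F gives a proof.

**Lemma 1.** *If $(\hat A_K,\hat C)$ is generic, every $(n_x+n_y)\times n_x$ matrix is the sum of an element of $\mathcal S$ and a matrix $J\hat C$.*

Hence the orthogonal complement $\mathcal J$ of $\{J:J\hat C\in\mathcal S\}$ has dimension $n_xn_y$. For $\theta=(J,B_\theta)$ with $J=[J_1;J_2]\in\mathcal J$, define a model by
$$C_\theta=(I-J_2)^{-1}\hat C,\qquad A_\theta=\hat A_K+J_1C_\theta. \tag{4}$$
Its state obeys $x_{k+1}=\hat A_Kx_k+J_1\hat y_k+B_\theta z_k$, and $\hat y_k=\hat Cx_k+J_2\hat y_k$. With $F=\hat C(qI-\hat A_K)^{-1}$ and $E=[F\ \ I]$, this gives
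$$(I-EJ)\,\hat y(\theta)-FB_\theta z=0. \tag{5}$$
This null-space equation is exact, and its coefficients are affine in $\theta$.

### 3.2 Multi-Step Least-Squares

The method uses an order $n$ and a threshold $\tau_N$. If a step is undefined, it returns an arbitrary fixed model.

**Step 1 (HOARX modeling).** Let $\hat g_n$ minimize $\|y-Xz\|^2+|X|^2$ over strictly causal polynomials $X$ of degree at most $n$. Put $\hat y_{\rm arx}=\hat g_nz$.

**Step 2 (Unweighted fit).** Solve the convex problem
$$\min_{a,\beta}\ \|a(q)\hat y_{\rm arx}-\beta(q)z\|^2\quad\text{subject to }|a|\le2^m. \tag{6}$$
Here $a=1+a_1q^{-1}+\dots+a_mq^{-m}$ is scalar and $\beta$ is strictly causal of degree at most $m$.

Expand $\hat\beta/\hat a=\sum_i\check g_iq^{-i}$, and form $\hat{\mathcal H}=[\check g_{i+j-1}]_{i,j=1}^m$ and $\hat{\mathcal H}^\uparrow=[\check g_{i+j}]_{i,j=1}^m$. Let $\hat U$ contain the left singular vectors of $\hat{\mathcal H}$ whose singular values exceed $\tau_N$. Following Ho and Kalman [20], let $\hat C$ be the first block row of $\hat U$, and set
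$$\hat A_K=\hat U^\top\hat{\mathcal H}^\uparrow(\hat U^\top\hat{\mathcal H})^\dagger,\qquad \hat B_K=\hat U^\top[\check g_1;\dots;\check g_m]. \tag{7}$$
Test (3) for $(\hat A_K,\hat C)$, counting only singular values above $\tau_N$. If the test fails, go to Section 4.

**Step 3 (Weighted fit).** Let $\theta^{(1)}$ minimize, over $J\in\mathcal J$ and $B_\theta$,
$$\big\|\hat\Sigma(\hat y_{\rm arx})^{-1/2}\big(y-EJ\hat y_{\rm arx}-FB_\theta z\big)\big\|^2. \tag{8}$$

**Step 4 (Optional refinement).** Let $\Psi(\theta)$ be the derivative of $\theta\mapsto\hat y(\theta)$. For $j\ge1$, let $\theta^{(j+1)}$ minimize
$$\big\|\hat\Sigma(\hat y(\theta^{(j)}))^{-1/2}\big(y-\hat y(\theta^{(j)})-\Psi(\theta^{(j)})(\theta-\theta^{(j)})\big)\big\|^2. \tag{9}$$

The model with coordinates $\theta^{(j)}$ is denoted by $\hat\mu^{(j)}$.

## 4 Extension to Non-Generic Systems

When the test in Step 2 fails, we replace (4) by local coordinates of the type introduced in [8]:
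$$\theta=(\Delta,B_\theta),\qquad [A_\theta;C_\theta]=[\hat A_K;\hat C]+\Delta,\qquad\Delta\in\mathcal S^\perp. \tag{10}$$
Step 3 is then (9) at $\theta^{(0)}=(0,\hat B_K)$, with the weight of (8). Step 4 is unchanged.

## 5 Asymptotic Properties

Define
$$\delta_N^2=(n+\log N)\ell_N+N\|A_K^n\|^2,\qquad \epsilon_N=\delta_N/\sqrt{\lambda_N}.$$

**Assumption 5.1 (Order of HOARX and threshold).** The deterministic sequences $n=n(N)\ge2m$ and $\tau_N>0$ satisfy $\tau_N\to0$ and $\epsilon_N/\tau_N\to0$.

Let $\zeta_N\ge\sqrt{\lambda_N}$ be deterministic with $\|z\|=O_p(\zeta_N)$, and put
$$\kappa_N=\begin{cases}\lambda_N^{-1/2}&\text{for a generic system},\\ \zeta_N/\lambda_N&\text{otherwise}.\end{cases}$$

**Theorem 5.1 (Equivalence to the MLE).** *Let Assumptions 2.1–2.3 and 5.1 hold. Suppose $\kappa_N\delta_N\to0$, which is automatic for a generic system. For each $\eta>0$ there is $c$ such that, for all large $N$, the following holds with probability at least $1-\eta$. Step 2 finds the true order, all minimizers in (2) have the same transfer function, and for all $j\ge1$,*
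$$\|\hat y(\hat\mu^{(j)})-\hat y(\hat\mu_{\rm ML})\|\le\delta_N\,(c\kappa_N\delta_N)^j. \tag{11}$$
*Moreover, the Markov parameters of $\hat\mu^{(j)}$ satisfy $\sum_i\|g_i^{(j)}-g_i\|\le c\epsilon_N$.*

*Proof.* See Appendix B. □

For Gaussian noise, the square of the left side of (11) is comparable to the conditional Kullback–Leibler divergence between the two models, summed over the whole record. The bound tends to zero if
$$j=1\ \text{ and }\ \kappa_N\delta_N^2\to0,\qquad\text{or}\qquad j=\lceil\log N\rceil. \tag{12}$$
For example, take a generic system with polynomially bounded signals, $n=\lceil\log^2N\rceil$ and $\tau_N=1/\log N$. Then Step 3 suffices whenever $\lambda_N/\log^6N\to\infty$.

To state efficiency, fix a smooth parameterization $\vartheta\mapsto\mu(\vartheta)$ of dimension $n_x(2n_y+n_u)$ such that $\mu(\vartheta_\circ)$ realizes $g_\circ$. Call it *regular* if $\vartheta\mapsto g_{\mu(\vartheta)}$ has an injective derivative at $\vartheta_\circ$. Admissible canonical forms are regular, since their parameters are smooth functions of the Markov parameters.

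A parameterization has *injection form* if, up to an affine change of coordinates, it is (4) centred at a true realization, with $J$ in a fixed subspace. The single-output observer canonical form is an example.

Write $\psi_k=(\partial\hat y_k/\partial\vartheta)^\top$ at $\vartheta_\circ$, and $\mathcal I_N=\sum_{k\le N}\psi_k\Sigma^{-1}\psi_k^\top$ for the Gaussian conditional Fisher information.

**Theorem 5.2 (Efficiency).** *Assume the hypotheses of Theorem 5.1 and (12). Let $\vartheta$ be regular, and suppose either that the system is generic and $\vartheta$ has injection form, or that $\zeta_N\delta_N/\lambda_N\to0$. Then the coordinates $\hat\vartheta$ of $\hat\mu^{(j)}$ and $\hat\vartheta_{\rm ML}$ of $\hat\mu_{\rm ML}$ exist with probability tending to one, and*
$$\mathcal I_N^{1/2}(\hat\vartheta-\hat\vartheta_{\rm ML})\to0\quad\text{in probability}. \tag{13}$$
*Suppose further that, for deterministic $Q_N\succ0$,*

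**(C)** *$Q_N^{-1}\mathcal I_NQ_N^{-1}\to I$ in probability, and the array $Q_N^{-1}\psi_k\Sigma^{-1}e_k$ satisfies the conditional Lindeberg condition.*

*Then the Gaussian CRLB is attained:*
$$Q_N(\hat\vartheta-\vartheta_\circ)\xrightarrow{d}\mathcal N(0,I). \tag{14}$$

*Proof.* See Appendix C. □

With unit or explosive roots, the normalized information is typically random in the limit and (C) fails. Then (13) transfers to $\hat\vartheta$ any limit law of the normalized MLE.

The distinction between generic and non-generic systems cannot be removed.

**Theorem 5.3 (Sharpness).** *Let $(A_K,C)$ be any observable non-generic pair with $\rho(A_K)<1$. There are $K$ and $\nu\ge1$ such that (1), with $n_u=1$, $B=0$ and $x_1=0$, is stable and minimal and has the following properties. Let*
$$u_k=k^\alpha\,\mathbf 1\{\nu\text{ divides }k\}+r_k,\qquad0<\alpha<1,$$
*where $e$ and $r$ are independent standard Gaussian white noises.*

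*(1) Assumptions 2.1–2.3 hold with $\lambda_N=N$, $\ell_N=\log N$ and $\zeta_N=N^{\alpha+1/2}$. Condition (C) holds in every regular parameterization with $Q_N^2=\mathbb E\mathcal I_N$.*

*(2) If $\alpha<1/2$, Step 3 with $n=\lceil\log^2N\rceil$ and $\tau_N=1/\log N$ satisfies (13) and (14).*

*(3) If $\alpha>1/2$, no estimator $\hat\mu\in\Theta$ with $\|\hat y(\hat\mu)-\hat y(\hat\mu_{\rm ML})\|=O_p(1)$ satisfies (14) in any regular parameterization. This includes the MLE.*

*Proof.* See Appendix D. □

## 6 Examples

We first take the setting of [1]. There $u_k=-F_y(q)y_k+r_k$, the loop is stable, and $F_y$ is bounded on the unit circle. The reference is bounded, quasi-stationary and independent of $e$. The spectrum of $(r,e)$ is coercive, and $e$ has bounded tenth moments.

**Corollary 1 (Stable linear loops).** *In this setting, let $\tau_N=1/\log N$, $n\ge2m$, and*
$$n\log N/\sqrt N\to0,\qquad N^{1/4}\|A_K^n\|\to0. \tag{15}$$
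*For every minimal system, Step 3 is consistent w.p.1. In every regular parameterization, $\sqrt N(\hat\vartheta-\vartheta_\circ)\xrightarrow{d}\mathcal N(0,\bar{\mathcal I}^{-1})$, where $\bar{\mathcal I}=\lim\mathcal I_N/N$.*

The order conditions of [1] imply (15). Indeed, they require $n=o(N^{1/4})$ and $\sqrt N\sum_{i>n}\|g_i\|\to0$, and minimality gives $\|A_K^n\|\le c\sum_{i>n}\|g_i\|$.

**Corollary 2 (Unstable or nonlinear loops).** *Let Assumption 2.1 hold. Let $r$ and $e$ be zero-mean i.i.d. sequences with positive definite covariances, independent of each other and of the initial states. Take $n=\lceil\log^2N\rceil$ and $\tau_N=1/\log N$. Then*
$$\|\hat y(\hat\mu^{(1)})-\hat y(\hat\mu_{\rm ML})\|=O_p(N^{-1/2}\log^3N)$$
*in each of the following cases.*

*(a) The system is generic, $(r_k,e_k)$ has a density, and $u_k=-F_y(q)y_k+r_k$ with $F_y$ proper and rational. Each closed-loop eigenvalue of modulus greater than one has geometric multiplicity one and is controllable from $(r,e)$. The other eigenvalues are unrestricted.*

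*(b) The input is $u_k=\varphi_k(z_1,\dots,z_{k-1},y_k)+r_k$ for arbitrary measurable $\varphi_k$, and $\|z\|^2=O_p(N)$. The system need not be generic.*

*Proof of both corollaries.* See Appendix E. □

## 7 Relations to Other Methods

### 7.1 Earlier WNSF Methods

For one output, let $\hat a_K=\det(I-q^{-1}\hat A_K)$ and $g_\theta=\beta_\theta/a_\theta$. The residual in (8) is then
$$(y-\hat y_{\rm arx})+\hat a_K^{-1}(a_\theta\hat g_n-\beta_\theta)z.$$
The coefficients of $a_\theta\hat g_n-\beta_\theta$ at lags $n_x+1,\dots,n$ are the Hankel null-space residuals of [1].

We make three changes. We fit all parameters jointly, include the HOARX residual, and retain the coefficients beyond lag $n$. The last change matters when $z$ grows: multiplication by a stable filter is uniformly bounded in the norm $G\mapsto\|Gz\|$, whereas truncation need not be. The resulting regression is a state-space relative of those in [4, 6]. Our theorems concern this modified estimator.

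### 7.2 Prediction Error Method

Step 4 is Gauss–Newton scoring for (2). A Taylor bound in arbitrary coordinates gives the curvature $\zeta_N/\lambda_N$, which may be exponentially large. In the coordinates (4), the linearization error is a small stable filter applied to the linear term itself. This reduces the curvature to $\lambda_N^{-1/2}$.

## 8 Conclusion

For generic systems, null-space fitting matches maximum likelihood without stability, stationarity or linear feedback. For the remaining systems it does so below a growth threshold whose exponent is sharp for efficiency.

We have not treated non-generic systems at the threshold $\zeta_N\asymp\lambda_N$, or predictors with $\rho(A_K)=1$. Our excitation requirement also exceeds the Lai–Wei condition for linear regression [10] by at least a factor $\log N$.

## Appendix A. Consistency of Steps 1 and 2 and of the MLE

### A.1 Auxiliary Results

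We drop the index $N$. Assumption 5.1 gives $1\le\delta=o(\sqrt\lambda)$, and hence $n,\ell=o(N)$. Put $\bar e=y-\hat y_\circ$, so that $\bar e_k=e_k+CA_K^{k-1}x_1$ and $\|\bar e-e\|=O_p(1)$. The weak law for uniformly integrable martingale differences gives $\hat\Sigma(\hat y_\circ)\to\Sigma$ in probability.

Fix $\eta>0$. We work on an event of probability at least $1-\eta$ on which these statements, Assumption 2.3, the bound on $\|z\|$ and Lemma A.1 hold with deterministic constants and rates. We write $a\lesssim b$ or $a=O(b)$ if $a\le cb$ on this event for large $N$, with $c$ independent of $N$ and $j$. After Lemma A.1, Appendices A and B are deterministic.

Choose $\gamma<1$ above all spectral radii in $\Theta$, and define
$$\|G\|_\gamma=\sum_i\gamma^{-i}\|G_i\|,\qquad \|v\|_e=\|v\|+\delta^{-1}\sup_{i\ge0}\gamma^i\Big|\sum_k\bar e_kv_{k-i}^\top\Big|.$$
The first norm is submultiplicative, and resolvents of matrices with spectral radius below $\gamma$ depend smoothly on the matrix in this norm. Since $\|q^{-1}v\|_e\le\gamma^{-1}\|v\|_e$,
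$$\|Gv\|\le\|G\|_\gamma\|v\|,\qquad\|Gv\|_e\le\|G\|_\gamma\|v\|_e,\qquad\Big|\sum_k\bar e_kv_k^\top\Big|\le\delta\|v\|_e. \tag{A.1}$$
If $\|v-\hat y_\circ\|_e$ and $\|v'-\hat y_\circ\|_e$ are $O(\delta)$, expanding the squares gives
$$\|\hat\Sigma(v)-\hat\Sigma(v')\|\lesssim\delta\|v-v'\|_e/N. \tag{A.2}$$
Both matrices then tend to $\Sigma$, so their inverses obey the same bound.

**Lemma A.1.** *Let $s=[z;\bar e]$. Uniformly over strictly causal polynomials $X$ of degree at most $n$ with a fixed number of rows, $\|Xs\|_e\lesssim\|Xs\|+|X|$.*

*Proof.* Let $L=n+\lceil\log N/\log(1/\gamma)\rceil$. Shifts $i>L-n$ have $\gamma^i\le1/N$ and are handled by Cauchy–Schwarz, as is the difference $\bar e-e$. It therefore suffices to prove, for scalar $v=Xs$ with $\deg X\le L$,
$$\Big|\sum_k e_kv_k\Big|\lesssim\sqrt{L\ell}\,(\|v\|+|X|). \tag{A.3}$$

For predictable vectors $\phi_k$, put
$$V_k=I+\sum_{t\le k}\phi_t\phi_t^\top,\qquad S_k=\sum_{t\le k}\phi_te_t^\top,\qquad M_k=\operatorname{tr}S_k^\top V_k^{-1}S_k.$$
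Since $V_k\succeq V_{k-1}$ and $\phi_k^\top V_k^{-1}\phi_k=1-\det V_{k-1}/\det V_k$,
$$\mathbb E(M_k|\mathcal F_{k-1})\le M_{k-1}+(\operatorname{tr}\Sigma)(\log\det V_k-\log\det V_{k-1}).$$
Stop when $M_k$ exceeds $a$, or just before the predictable process $\log\det V_k$ exceeds $b$. Markov's inequality gives
$$\mathbb P\Big(\max_{k\le N}M_k>a,\ \log\det V_N\le b\Big)\le b\operatorname{tr}\Sigma/a. \tag{A.4}$$
Also, $|\sum_k e_k\phi_k^\top p|^2\le M_N\,p^\top V_Np$ for every vector $p$. If $\xi$ is absent, let $\phi_k$ consist of $L$ lags of $s$. Then $\log\det V_N\lesssim L\ell$, and (A.3) follows.

Now suppose $\xi$ is present. Let $w''$ be the second block of $w$, and $\bar w=[w;\bar e]$. Choose a deterministic $\sigma=e^{O(\ell)}$ with $\sigma\ge1+\sqrt L\|\bar w\|$. The identity
$$\xi_{k-i}=A_u^{-i}\xi_k-\sum_{l=1}^iA_u^{l-i-1}w''_{k-l}$$
and Young's inequality give $v=Y\bar w+p^\top\xi$. Here $Y$ is strictly causal of degree at most $L$, and $|Y|+|p|\lesssim|X|$.

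Solving backwards from time $N$ gives $\xi_k=A_u^k\bar\xi+\pi_k$, where $\bar\xi=A_u^{-N}\xi_N$ and $\|\pi\|\lesssim\|w\|$. The signal $v'_k=p^\top A_u^k\bar\xi$ lies in the deterministic space $\mathcal E$ spanned by the entries of $A_u^k$, which has bounded dimension.

Its last $\dim\xi$ values are $p^\top A_u^{N-\dim\xi+1}$ times the controllability matrix of $(A_u,\bar\xi)$. That matrix has a bounded inverse. Hence, for some $\varrho>1$,
$$\varrho^N|p|\lesssim\|v'\|\lesssim\|v\|+\sigma|X|.$$
As $\log\sigma=o(N)$, it follows that $\|p^\top\pi\|\le N^{-1}(\|v\|+|X|)$. This term is negligible in (A.3).

Finally, let $\phi_k$ consist of $L$ lags of $\bar w$ and $\sigma$ times an orthonormal basis of $\mathcal E$. Then $v_k-p^\top\pi_k=\phi_k^\top p'$ with $|p'|\lesssim\|v\|+|X|$. Again $\log\det V_N\lesssim L\ell$, which proves (A.3). □

**Lemma A.2.** *Let $G=X/d$, where $X$ is a strictly causal polynomial of degree at most $2m$ and $d$ is scalar with $\|d\|_\gamma+\|1/d\|_\gamma\lesssim1$. Then*
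$$\sqrt\lambda\,\|G\|_\gamma\lesssim\|Gz\|,\qquad\|Gz\|_e\lesssim\|Gz\|.$$

*Proof.* By excitation, $\sqrt\lambda|X|\lesssim\|Xz\|\lesssim\|Gz\|$. Moreover, $\|G\|_\gamma\lesssim|X|$ and $\|Gz\|_e\lesssim\|Xz\|_e\lesssim\|Xz\|+|X|$. □

The lemma applies to $g_\mu-g_\circ$ and its multiples by row vectors, uniformly over $\mu\in\Theta$.

### A.2 Error Bounds

**Lemma A.3.** $\|\hat y_{\rm arx}-\hat y_\circ\|_e\lesssim\delta$.

*Proof.* Choose $L_0$ with $A_K-L_0C$ nilpotent. The state $x^\circ=(qI-A_K)^{-1}B_Kz$ satisfies
$$x^\circ_{k+1}=(A_K-L_0C)x^\circ_k+B_Kz_k+L_0(y_k-\bar e_k).$$
Thus $x^\circ=X_1z+X_2\bar e$ for fixed strictly causal polynomials of degree at most $n_x$. With $n'=n-n_x$,
$$\hat y_\circ=\sum_{i\le n'}g_iq^{-i}z+CA_K^{n'}q^{-n'}x^\circ=X_\circ z+b,\qquad b=CA_K^{n'}q^{-n'}X_2\bar e,$$
where $\deg X_\circ\le n$ and $|X_\circ|\lesssim1$. Since $n'\ge n_x$ and $A_K$ is invertible on the range of $A_K^{n_x}$, we have $\|A_K^{n'}\|\lesssim\|A_K^n\|$. Hence $\|b\|\lesssim\delta$, and $\|b\|_e\lesssim\delta$ by Lemma A.1.

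Put $\tilde X=\hat g_n-X_\circ$ and $t^2=\|\tilde Xz\|^2+|\tilde X|^2$. The normal equations and Lemma A.1 give
$$t^2\le|\langle\bar e+b,\tilde Xz\rangle|+|X_\circ||\tilde X|\lesssim\delta t.$$
So $t\lesssim\delta$, and Lemma A.1 gives $\|\tilde Xz\|_e\lesssim\delta$. □

Let $\mathcal R$ be the compact set of minimal realizations of $g_\circ$ with $\mathcal O_m^\top\mathcal O_m=I$.

**Lemma A.4.** *Step 2 finds the true order, decides (3) correctly, and returns a triple within $O(\epsilon)$ of $\mathcal R$. Every $\mu\in\Theta$ with $\|\hat y(\mu)-\hat y_\circ\|\lesssim\delta$ is similar to a triple within $O(\epsilon)$ of $\mathcal R$.*

*Proof.* The pair $a_\circ=\det(I-q^{-1}A_K)$, $\beta_\circ=a_\circ g_\circ$ is feasible in (6), with residual $a_\circ(\hat y_{\rm arx}-\hat y_\circ)$. Since $\hat a$ is bounded, Lemma A.3 gives $\|(\hat ag_\circ-\hat\beta)z\|\lesssim\delta$. Lemma A.2 with $d=a_\circ$ then gives $\|\hat ag_\circ-\hat\beta\|_\gamma\lesssim\epsilon$. The first $2m$ coefficients of $1/\hat a$ are bounded, so $|\check g_i-g_i|\lesssim\epsilon$ for $i\le2m$.

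As $\epsilon=o(\tau)$ and $\tau\to0$, exactly $n_x$ singular values are retained. The leading singular subspace is locally Lipschitz at a matrix of rank $n_x$ [21]. So $\hat U$ is within $O(\epsilon)$ of an orthonormal basis of the range of the true Hankel matrix. The formulas (7) are smooth there and give an element of $\mathcal R$ on exact data. This proves the bound, and hence also that the rank test is correct.

For the last claim, Lemma A.2 shows that the Markov parameters of $\mu$ are within $O(\epsilon)$ of the true ones. Apply the same formulas to them. □

**Lemma A.5.** *Every minimizer in (2) satisfies $\|\hat y(\hat\mu_{\rm ML})-\hat y_\circ\|_e\lesssim\delta$.*

*Proof.* Put $v=\hat y(\hat\mu_{\rm ML})-\hat y_\circ$ and $V=\sum_k v_kv_k^\top$. For each unit vector $p$, Lemma A.2 gives $|\langle p^\top\bar e,p^\top v\rangle|\lesssim\delta\|p^\top v\|$. Hence
$$\hat\Sigma(\hat y(\hat\mu_{\rm ML}))\succeq P+V/(2N),\qquad P=\hat\Sigma(\hat y_\circ)-c\delta^2N^{-1}I,$$
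and $P\to\Sigma$. Optimality implies
$$1+\frac{\operatorname{tr}(P^{-1}V)}{2N}\le\frac{\det\hat\Sigma(\hat y_\circ)}{\det P}\le1+O(\delta^2/N).$$
Thus $\|v\|\lesssim\delta$, and Lemma A.2 completes the proof. □

## Appendix B. Equivalence of Steps 3 and 4 to the MLE

### B.1 Auxiliary Results

A *chart* is either a fixed regular parameterization, or one of (4) and (10) as selected in Step 2, with centre $(0,\hat B_K)$. In this appendix, $\kappa=\lambda^{-1/2}$ for charts of injection form and $\kappa=\zeta/\lambda$ for other charts.

**Lemma B.1.** *The true system has coordinates $\theta_\circ$ within $O(\epsilon)$ of the centre. With $\Psi_\circ=\Psi(\theta_\circ)$ and $\|h\|_N=\|\Psi_\circ h\|$,*
$$\sqrt\lambda|h|\lesssim\|h\|_N,\qquad\|\Psi_\circ h\|_e\lesssim\|h\|_N. \tag{B.1}$$
*Suppose also $\kappa\delta\to0$. Then every $\mu\in\Theta$ with $\|\hat y(\mu)-\hat y_\circ\|\lesssim\delta$ has coordinates with $\|\theta-\theta_\circ\|_N\lesssim\delta$. For $\theta,\theta'$ in any such ball,*
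$$\|(\Psi(\theta)-\Psi(\theta'))h\|_e\lesssim\kappa\|\theta-\theta'\|_N\|h\|_N. \tag{B.2}$$

*Proof.* At a minimal triple, a direction leaves $g$ unchanged to first order exactly when it has the form $(XA_K-A_KX,XB_K,-CX)$. To see this, differentiate the full-rank factorization $\mathcal H=\mathcal O_m\mathcal C_m$, where $\mathcal C_m$ is the controllability matrix. It gives $d\mathcal O_m=-\mathcal O_mX$ and $d\mathcal C_m=X\mathcal C_m$. Then differentiate $\mathcal H^\uparrow=\mathcal O_mA_K\mathcal C_m$.

The tangent space of each chart is complementary to these directions, by regularity, Lemma 1 or construction. Hence
$$(T,\theta)\mapsto(TA_\theta T^{-1},TB_\theta,C_\theta T^{-1})$$
has an invertible derivative at $T=I$ and the centre. The spaces $\mathcal J$ and $\mathcal S^\perp$ are defined by linear maps of constant rank near $\mathcal R$, so they vary continuously. By compactness, the inverse function theorem applies with uniform constants.

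Elements of $\mathcal R$ are related to one another, and to any fixed true realization, by bounded similarities. So every triple within $O(\epsilon)$ of $\mathcal R$ has coordinates within $O(\epsilon)$ of the centre. By Lemma A.4 this covers the true system and the models $\mu$ in the statement.

Compactness also gives $\|\partial_hg\|_\gamma\gtrsim|h|$ at $\theta_\circ$. Since $a_\circ^2\partial_hg$ is a strictly causal polynomial of degree at most $2n_x$, Lemma A.2 proves (B.1).

*General charts.* For strictly causal $G$, Lemma A.1 gives $\|Gz\|_e\lesssim\zeta\|G\|_\gamma$. By smoothness, within $O(\epsilon)$ of the centre,
$$\|(\Psi(\theta)-\Psi(\theta'))h\|_e\lesssim\zeta|\theta-\theta'||h|. \tag{B.3}$$
With (B.1), this proves (B.2). For the coordinates of $\mu$, Taylor's formula gives $\|\theta-\theta_\circ\|_N\lesssim\delta+\zeta\epsilon^2=\delta+\kappa\delta^2\lesssim\delta$.

*Injection charts.* Put $D_\theta=I-EJ$ and $\Phi(v)h=Eh_Jv+Fh_Bz$ for $h=(h_J,h_B)$. Near the centre, $D_\theta$ and $D_\theta^{-1}$ are bounded and Lipschitz in $\|\cdot\|_\gamma$. Subtracting two instances of (5) gives the exact identities
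$$D_\theta\big(\hat y(\theta)-\hat y(\theta')\big)=\Phi(\hat y(\theta'))(\theta-\theta'),\qquad\Psi(\theta)=D_\theta^{-1}\Phi(\hat y(\theta)). \tag{B.4}$$
In particular,
$$\hat y(\theta)-\hat y_\circ=D_\theta^{-1}D_{\theta_\circ}\Psi_\circ(\theta-\theta_\circ).$$
This proves the claim about $\mu$, and shows that $\|\hat y(\theta)-\hat y_\circ\|_e\lesssim\delta$ on the ball. Therefore
$$\|\Phi(\hat y(\theta))h\|_e\lesssim\|h\|_N+\delta|h|\lesssim\|h\|_N,$$
and (B.4) gives $\|\hat y(\theta)-\hat y(\theta')\|_e\lesssim\|\theta-\theta'\|_N$. Finally,
$$(\Psi(\theta)-\Psi(\theta'))h=(D_\theta^{-1}-D_{\theta'}^{-1})\Phi(\hat y(\theta))h+D_{\theta'}^{-1}Eh_J\big(\hat y(\theta)-\hat y(\theta')\big).$$
Its $\|\cdot\|_e$-norm is $O(|\theta-\theta'|\|h\|_N+|h|\|\theta-\theta'\|_N)$. Now (B.1) gives (B.2). □

Assume $\kappa\delta\to0$ from here on. Integrating (B.2) gives, on the ball,
$$\|\hat y(\theta)-\hat y(\theta')\|_e\lesssim\|\theta-\theta'\|_N\lesssim\|\hat y(\theta)-\hat y(\theta')\|. \tag{B.5}$$

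Let $\theta_*$ be the coordinates of any MLE, which exist by Lemmas A.5 and B.1. Write $\hat y_*=\hat y(\theta_*)$, $\Psi_*=\Psi(\theta_*)$, $\varepsilon_*=y-\hat y_*$ and $W_*=\hat\Sigma(\hat y_*)^{-1}$. Models near $\theta_*$ are similar to elements of $\Theta$, so $\theta_*$ is a stationary point of the criterion. Together with (A.1) and Lemma A.5, this gives
$$\langle\varepsilon_*,W_*\Psi_*h\rangle=0\ \text{ for all }h,\qquad|\langle\varepsilon_*,v\rangle|\lesssim\delta\|v\|_e\ \text{ for all }v. \tag{B.6}$$

**Lemma B.2.** *Let $\tilde y(\theta)$ be affine with derivative $\tilde\Psi$, and let $\tilde W\succ0$. Suppose that, for some $t\le\delta$ and all $h$,*
$$\|\tilde y(\theta_*)-\hat y_*\|\lesssim\kappa\delta t,\qquad\|(\tilde\Psi-\Psi_*)h\|_e\lesssim\kappa t\|h\|_N,\qquad\|\tilde W-W_*\|\lesssim\delta t/N.$$
*Then $\|\tilde W^{1/2}(y-\tilde y(\theta))\|$ has a unique minimizer $\theta^+$, and $\|\theta^+-\theta_*\|_N\lesssim\kappa\delta t$.*

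*Proof.* By (B.2), $\|\tilde\Psi h\|=(1+o(1))\|h\|_N$ uniformly in $h$, which gives uniqueness. For $h=\theta^+-\theta_*$, the normal equations and (B.6) give
$$\langle\tilde\Psi h,\tilde W\tilde\Psi h\rangle=\langle\varepsilon_*,(\tilde W\tilde\Psi-W_*\Psi_*)h\rangle+\langle\hat y_*-\tilde y(\theta_*),\tilde W\tilde\Psi h\rangle.$$
The left side is $\gtrsim\|h\|_N^2$. The right side is $O\big(\delta t(\kappa+\delta/N)\|h\|_N\big)$. Since $\delta/N\le N^{-1/2}\le\kappa$, the claim follows. □

### B.2 Proof of Theorem 5.1

By Lemma A.4, the correct order and branch are selected. We verify the hypotheses of Lemma B.2 for Step 3, with $t=\delta$. The weight condition follows from (A.2) and Lemmas A.3 and A.5.

In the generic case, $\tilde y(\theta)=\Phi(\hat y_{\rm arx})\theta$, while $\hat y_*=\Phi(\hat y_*)\theta_*$ by (5). Hence
$$\tilde y(\theta_*)-\hat y_*=EJ_*(\hat y_{\rm arx}-\hat y_*),\qquad(\tilde\Psi-\Psi_*)h=Eh_J(\hat y_{\rm arx}-\hat y_*)-EJ_*\Psi_*h.$$
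Since $|J_*|\lesssim\epsilon=\kappa\delta$ and $\|\hat y_{\rm arx}-\hat y_*\|_e\lesssim\delta$, the other two conditions hold. In the non-generic case they follow from (B.3) and $|\theta^{(0)}-\theta_*|\lesssim\epsilon$. In both cases, $\|\theta^{(1)}-\theta_*\|_N\lesssim\kappa\delta^2=o(\delta)$.

For Step 4, suppose $t=\|\theta^{(j)}-\theta_*\|_N\le\delta$. By (B.2), the Taylor remainder is $O(\kappa t^2)$ and the derivative condition holds. The weight condition follows from (A.2) and (B.5). Thus
$$\|\theta^{(j+1)}-\theta_*\|_N\le c\kappa\delta\,\|\theta^{(j)}-\theta_*\|_N,$$
with $c$ independent of $j$. Induction and (B.5) prove (11).

The iterates do not depend on which MLE was chosen, so all MLEs have the same coordinates. Finally, $|\theta^{(j)}-\theta_\circ|\lesssim\epsilon$, and $\theta\mapsto g_\theta$ is Lipschitz in $\|\cdot\|_\gamma$. This bounds the error in the Markov parameters. □

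## Appendix C. Asymptotic Efficiency

### C.1 Auxiliary Results

We use two standard martingale facts.

(1) If the matrices $P_{Nk}$ are predictable and $\sum_k|P_{Nk}|^2=O_p(1)$, then $\sum_kP_{Nk}e_k=O_p(1)$. This follows by stopping, as in (A.4).

(2) Suppose a martingale difference array satisfies the conditional Lindeberg condition, and its conditional covariances sum to $I+o_p(1)$. Then its sum converges in law to $\mathcal N(0,I)$ ([22, Corollary 3.1], after stopping).

### C.2 Proof of Theorem 5.2

Both $\hat\mu^{(j)}$ and the MLE are similar to elements of $\Theta$, and their predictions are within $O(\delta)$ of $\hat y_\circ$. Apply Lemma B.1 and (B.5) in the fixed chart $\vartheta$. Since $h^\top\mathcal I_Nh$ is comparable to $\|h\|_N^2$, (11) and (12) give (13).

Put $h_*=\hat\vartheta_{\rm ML}-\vartheta_\circ$. By (B.2), $\varepsilon_*=\bar e-\Psi_\circ h_*$ up to a signal of norm $O(\kappa\delta\|h_*\|_N)$. Replacing $\Psi_*$ by $\Psi_\circ$ in (B.6) therefore gives
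$$|\langle\bar e-\Psi_\circ h_*,W_*\Psi_\circ h\rangle|\lesssim\kappa\delta\|h_*\|_N\|h\|_N.$$
Since $W_*\to\Sigma^{-1}$, condition (C) yields
$$Q_Nh_*=Q_N^{-1}\sum_k\psi_kW_*\bar e_k+o_p(|Q_Nh_*|).$$

We may replace $\bar e$ by $e$. Indeed, $\bar e-e$ is summable, $\max_k|Q_N^{-1}\psi_k|=O_p(1)$, and $Q_N^{-1}\to0$ by (B.1). We may then replace $W_*$ by $\Sigma^{-1}$, by expanding their difference in a fixed matrix basis and using fact (1). Fact (2) gives $Q_Nh_*\xrightarrow{d}\mathcal N(0,I)$. With (13), this proves (14). □

## Appendix D. Sharpness for Non-Generic Systems

### D.1 Auxiliary Results

Since $A_K$ is similar to $A_K^\top$ and $(A_K^\top,C^\top)$ is controllable, some $K$ makes $(A_K,K)$ controllable. Scale it so that $A_K+KC$ is stable.

Choose $\nu$ with $\operatorname{rank}\mathcal O_\nu<\min(\nu n_y,n_x)$, and a vector $p=[p_0;\dots;p_{\nu-1}]\ne0$ with $p^\top\mathcal O_\nu=0$. By observability, there is $\chi_0$ with $\mathcal O_\nu\chi_0=0$ and $CA_K^\nu\chi_0\ne0$. The vectors $A_K^l\chi_0$, $0\le l<\nu$, are independent. Otherwise, multiplying a relation with highest index $l$ by $CA_K^{\nu-l}$ would give a contradiction.

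For a strictly causal $G$ with input column $G^u$, let $f(G)$ stack the vectors
$$f_l(G)=\sum_{i\ge0}G^u_{l+1+i\nu},\qquad0\le l<\nu.$$
Since $|k^\alpha-(k-i)_+^\alpha|\le i$, the response of $G$ to the deterministic part of $z$ is
$$k^\alpha f_{(k-1)\bmod\nu}(G)+O(\|G\|_\gamma). \tag{D.1}$$
For a model whose $B_\mu$ has input column $b_\mu$,
$$f(g_\mu)=\mathcal O_\nu(\mu)\chi(\mu),\qquad\chi(\mu)=(I-A_\mu^\nu)^{-1}b_\mu. \tag{D.2}$$

### D.2 Proof of Theorem 5.3

The filter $1-q^{-\nu}$ reduces the deterministic part of $z$ to norm $o(\sqrt N)$. The stochastic part has a positive definite spectrum. For polynomials $X$ of fixed degree, it follows that $2\|Xz\|\ge\|X(1-q^{-\nu})z\|\gtrsim\sqrt N|X|$. This gives $\lambda_N=N$, and the values of $\ell_N$ and $\zeta_N$ are immediate.

By (B.1), $Q_N^2\succeq cNI$. Split $\psi_k=\bar\psi_k+\tilde\psi_k$ into its mean and a stable filter of Gaussian noise. Then $\sum_k|Q_N^{-1}\bar\psi_k|^2=O(1)$. The cross terms and the centred quadratic term in $Q_N^{-1}\mathcal I_NQ_N^{-1}$ therefore have variance $O(1/N)$.

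By (D.1), $\bar\psi_k$ is $k^\alpha$ times a periodic sequence, plus a bounded one. The bound on the sum of squares thus gives $\max_k|Q_N^{-1}\bar\psi_k|=O(N^{-1/2})$. Also, $\max_k|\tilde\psi_k|=O_p(\sqrt{\log N})$. Hence (C) holds, proving (1). Part (2) follows from Theorem 5.2.

Now let $\alpha>1/2$, and let $\hat\mu$ be as in (3). Apply Lemmas A.2 and A.5 with $n=\lceil\log^2N\rceil$, so that $\delta=O(\log^{3/2}N)$. For $G=g_{\hat\mu}-g_\circ$ they give $\|Gz\|=O_p(\delta)$ and $\|G\|_\gamma=O_p(\delta/\sqrt N)$. Since $f(g_\circ)=0$, (D.1) implies
$$|f(g_{\hat\mu})|=O_p(\delta N^{-\alpha-1/2})=o_p(1/N). \tag{D.3}$$

Both $p^\top\mathcal O_\nu(\mu)$ and $\chi(\mu)$ vanish at the true system. By (D.2), in any regular parameterization,
$$p^\top f(g_{\mu(\vartheta_\circ+h)})=\mathcal Q(h)+O(|h|^3),\qquad\mathcal Q(h)=p^\top(\partial_h\mathcal O_\nu)(\partial_h\chi).$$
Suppose (14) holds. Along a subsequence, $\sqrt NQ_N^{-1}\to P$, and so $\sqrt N(\hat\vartheta-\vartheta_\circ)\xrightarrow{d}\mathcal N(0,P^2)$. By (D.3), the quadratic form $\mathcal Q$ vanishes on the range of $P$.

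Consider a direction of triples with
$$dA_K=0,\qquad dK=0,\qquad dB=(I-A_K^\nu)\chi_0,\qquad dC\,A_K^l\chi_0=p_l\quad(0\le l<\nu).$$
It equals a chart direction $h$ plus a similarity direction. Similarity directions affect neither $p^\top d\mathcal O_\nu$ nor $d\chi$, so $\mathcal Q(h)=|p|^2>0$.

On the other hand, $f(\partial_hg)=\mathcal O_\nu\chi_0=0$, so (D.1) gives $h^\top Q_N^2h=O(N)$. Writing $h=(\sqrt NQ_N^{-1})(Q_Nh/\sqrt N)$ shows that $h$ lies in the range of $P$. This is a contradiction. □

## Appendix E. Proofs of the Corollaries

### E.1 Proof of Corollary 1

In this setting, sample covariances of stably filtered versions of $(r,e)$ converge w.p.1 to their quasi-stationary limits [23, Theorem 2.3]. The spectrum of $z$ is coercive, since bounded filters recover $(r,e)$ from $z$. We may therefore take $\lambda_N=N$, $\ell_N=\log N$ and $\zeta_N=\sqrt N$.

By (15), $\delta^2=o(\sqrt N)$, so Assumption 5.1 and (12) hold with $j=1$. The limit $\bar{\mathcal I}$ is positive definite by (B.1). Apart from a decaying transient, $\psi_k$ has bounded tenth moments, which gives the Lindeberg condition. Theorem 5.2 now gives the limit law.

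For strong consistency, use (A.4) with $N=2^i$, $L=2^l\le2^i$, $b=Li^2$ and $a=Li^5$. The probabilities are summable over $(i,l)$, and $\log\det V_N\le b$ eventually w.p.1. By Borel–Cantelli, Lemma A.1 holds eventually w.p.1 with $\delta\log^2N$ in place of $\delta$. The other bounds used in Appendix A also hold w.p.1, so the deterministic arguments of Appendices A and B give consistency w.p.1. □

### E.2 Proof of Corollary 2

Put $\omega_k=[e_k;r_k]$. By Theorem 5.1, it suffices to verify Assumption 2.3 with $\lambda_N=N$ and $\ell_N=\log N$. In case (b) we take $\zeta_N=\sqrt N$.

(a) Let $a_c(q)$ be the closed-loop characteristic polynomial. Up to a finitely supported transient, $a_cz=P(q)\omega$ for a polynomial $P$ with invertible constant term. For $X$ of fixed degree, this gives $\|Xz\|\gtrsim\|a_cXz\|\gtrsim\sqrt N|X|$.

Let $\xi_k$, $k\ge2$, be the explosive modal coordinates of the loop, with input matrix $B_u$. Then $\|w\|$ grows at most polynomially in probability, and
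$$\xi_\infty=\text{(initial term)}+\sum_{k\ge1}A_u^{-k-1}B_u\omega_k.$$
Up to scaling, $A_u$ has finitely many left eigenvectors $p$, and each has $p^*B_u\ne0$. Since $\omega_1$ has a density and is independent of the other terms, $p^*\xi_\infty\ne0$ w.p.1. The Hautus test gives controllability.

(b) Order the signals chronologically, with $y_k$ before $u_k$. Let $\Gamma_N$ be the sample cross-covariance of $2m$ lags of $z$ and $2m$ lags of $\omega$. Its entries are $O_p(1)$.

By fact (1) of Appendix C, applied to $e$ and to $r$, it is block triangular up to $o_p(1)$, with the covariances of $e$ and $r$ on the diagonal. (The same structure is used in [13].) Hence $\Gamma_N^{-1}=O_p(1)$. By Cauchy–Schwarz, uniformly in $p$,
$$|p^\top\Gamma_N|^2\le O_p(1)\,N^{-1}\sum_k(p^\top\mathbf z_{2m}(k))^2,$$
which proves the excitation bound. □

## Appendix F. Proof of Lemma 1

Within this proof, write $(A,C)$ for $(\hat A_K,\hat C)$. Suppose $Y=[Y_1\ \ Y_2]$ satisfies $\operatorname{tr}(YM)=0$ for all $M\in\mathcal S$ and all $M=JC$. We must show $Y=0$.

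The conditions read $AY_1=Y_1A+Y_2C$ and $CY=0$. Put $h_i=CA^iY_2$, so that $h_0=0$. Induction gives
$$CA^jY_1=\sum_{i=0}^{j-2}h_{j-1-i}CA^i. \tag{F.1}$$

Let $\nu=\lfloor n_x/n_y\rfloor$. Since $\mathcal O_{\nu+1}$ has full column rank, there is a relation $\sum_{j=0}^{\nu+1}W_jCA^j=0$ with $W_{\nu+1}=I$. Multiply it by $Y_1$ and use (F.1). As $\mathcal O_\nu$ has full row rank,
$$\sum_{j=i+2}^{\nu+1}W_jh_{j-1-i}=0,\qquad0\le i<\nu.$$
Taking $i=\nu-1,\dots,0$ in turn gives $h_1=\dots=h_\nu=0$. Thus $\mathcal O_{\nu+1}Y_2=0$, so $Y_2=0$. Finally, (F.1) and observability give $Y_1=0$. □
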